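\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\gate}[1]{\mathsf{#1}}
\newcommand{\amp}[3]{\langle #1|\,#2\,|#3\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\Large\bf Stabilizer Amplitudes, Row Reduction, and Matrix Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Guan and Regan. For an $n$-qubit circuit of $s$ controlled-$Z$ and single-qubit Clifford gates, $h$ of them nondeterministic, any standard-basis amplitude is computable in time $O(s+n+h^\omega)$, where $\omega$ is the exponent of matrix multiplication. When $h=\Theta(n)$ and $s=O(n^2)$, computing a probability that is promised to be positive is linear-time equivalent to computing matrix rank over $\F_2$, and the same holds on the promise that the circuit's graph is bipartite. Earlier proofs obtain the phase of the amplitude from a fast symmetric matrix factorization. We show that ordinary row reduction suffices: it turns the sum over Feynman paths into one explicit product, from which phase and magnitude are both read off. The only algorithm we take as given is matrix multiplication over $\F_2$.
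\end{abstract}

\section{Introduction}\label{sec:intro}

The following four steps compute an amplitude of a stabilizer circuit, phase included.
\begin{enumerate}
\item
Write the amplitude as a known multiple of $Z(q)=\sum_{y} i^{q(y)}$, where $y$ ranges over binary vectors and $q$ is a classical quadratic form over $\Z_4$. Let $\mat{B}$ be the symmetric matrix of $q$ modulo $2$.
\item
Add earlier rows of $\mat{B}$ to later rows until the nonzero rows have their first $1$'s in different columns. Row $j$ is now $t_j^\top\mat{B}$, where $t_j$ records the additions. Let $\ell(j)$ be the column of its first $1$, or $\infty$ if it has none.
\item
By back-substitution, find the binary vector $w$ supported on $\{j:\ell(j)<j\}$ that satisfies $t_j^\top\mat{B}w=q(t_j)/2$ whenever $j<\ell(j)<\infty$.
\item
Return $\displaystyle Z(q)=i^{q(w)}\prod_{j:\;\ell(j)\ge j}\Bigl(1+i^{\,q(t_j)+2t_j^\top\mat{B}w}\Bigr)$.
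\end{enumerate}

\noindent
Step~1 is the usual path sum \cite{DHH05,RCG18}. Step~2 is what one would do to find the rank of any matrix, and it ignores the symmetry of $\mat{B}$. Symmetry enters only in the analysis, where it shows that $\ell$ is an involution on the nonzero rows. The correctness of steps 3 and 4 then takes a few lines, and it yields both parts of the main theorem of Guan and Regan.

\begin{theorem}[{main; \cite[Theorem 1.1]{GR19}}]\label{thm:main}
Consider $n$-qubit stabilizer circuits $C$ with $s$ gates, each a $\gate{CZ}$ or a single-qubit Clifford gate, of which $h$ are Hadamard or other nondeterministic single-qubit gates.
\begin{itemize}
\item[(a)]
Given $C$ and $x,z\in\{0,1\}^n$, the amplitude $\amp{z}{C}{x}$, and hence the probability, can be computed exactly in time $O(s+n+h^\omega)$.
\item[(b)]
Let $h=\Theta(n)$, $s=O(n^2)$, and $p=|\amp{0^n}{C}{0^n}|^2$. The following tasks are equivalent under linear-time, that is $O(n^2)$-time, reductions: computing the rank of an $n\times n$ matrix over $\F_2$; computing $p$ on the promise that $p>0$; and computing $p$ on the promise that the graph underlying $C$ is bipartite.
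\end{itemize}
\end{theorem}

\noindent
Time is measured on a RAM with logarithmic word size. We let $\omega>2$ be any constant such that $n\times n$ matrices over $\F_2$ can be multiplied in time $O(n^\omega)$; one may take $\omega<2.3729$ \cite{LeG14}. If $\omega$ is meant as the infimum of such constants, read $\omega+o(1)$ in the bounds, as in \cite{GR19}. The gate set contains the generators $\gate{H},\gate{S},\gate{CZ}$ by which that paper defines stabilizer circuits. A $\gate{CNOT}$ is written as a $\gate{CZ}$ between two Hadamard gates, which count toward $h$.

The original proof runs the fast symmetric factorization $\mat{B}=\mat{P}\mat{L}\mat{D}\mat{L}^\top\mat{P}^\top$ of Dumas and Pernet \cite{DP18} and lifts it to the normal forms of Schmidt \cite{Sch09}. It counts solutions separately for alternating and non-alternating forms, and it develops ``self-dual'' forms to finish part (b). Pang and Solomonik \cite{PS25} obtain amplitudes in matrix-multiplication time, with better bounds for small treewidth, from a generalized Gauss--Jordan process that rests on another fast symmetric factorization \cite{Sol25}. These factorizations carry much of the difficulty. They must pivot on both sides and cope with singular leading blocks, and the algorithm of \cite{Sol25} calls ordinary fast elimination as a subroutine. Our proof needs only the ordinary elimination. It uses no normal form, and it treats alternating and non-alternating forms alike.

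More elementary arguments were known if one gives up either the speed or the phase. Summing out one or two variables at a time evaluates $Z(q)$ in cubic time; see \cite{BBC19}. Tableau methods reduce measurement to linear algebra over $\F_2$ \cite{GGKS20,Yas25}, but discard the global phase. The relation between $|Z(q)|$ and rank is classical \cite[Theorem 1.13]{Tay22}. Czech, Feng, Wu, and Xie \cite{CFWX26} recently derived it for graph states, in one version by one-sided elimination, but they construct a symplectic basis to get the sign.

Our ingredients are also known. Fast row reduction goes back to Ibarra, Moran, and Hui \cite{IMH82}. The map $\ell$ describes the \emph{rank profile matrix} of Dumas, Pernet, and Sultan \cite{DPS17}, whose symmetry for symmetric $\mat{B}$ is used in \cite{DP18}. Summing first over a subspace, so that most of its cosets cancel, is a standard device for Gauss sums; see \cite{Bro72} and \cite[Theorem 1.12]{Tay22}. What we add is the observation that one-sided row reduction already supplies an orthogonal basis of a subspace for which \emph{at most one} coset survives.

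Section~\ref{sec:circuits} recalls the path sum, Section~\ref{sec:forms} proves the involution property, and Section~\ref{sec:main} derives the product formula and Theorem~\ref{thm:main}. The standard recursion for fast row reduction is proved in the Appendix, so nothing below depends on the results just discussed.

\section{Stabilizer Circuits and Path Sums}\label{sec:circuits}

For bits $u,v$, the basic gates act by
\[
\gate{H}|u\rangle=\tfrac{1}{\sqrt2}\sum_{y\in\{0,1\}} i^{2uy}|y\rangle,\qquad
\gate{S}|u\rangle=i^{u}|u\rangle,\qquad
\gate{X}|u\rangle=|1-u\rangle,\qquad
\gate{CZ}|u,v\rangle=i^{2uv}|u,v\rangle .
\]
Up to scalars there are $24$ single-qubit Clifford gates: the $8$ deterministic gates $\gate{S}^a\gate{X}^b$ and the $16$ nondeterministic gates $\gate{S}^a\gate{H}\gate{S}^b$. Rewrite each gate in this way and keep its scalar as a known factor of the amplitude. This preserves $h$ and changes $s$ by a constant factor, so we may assume that only the four basic gates occur.

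A \emph{classical quadratic form} in $m$ variables is a function $q:\{0,1\}^m\to\Z_4$ given by
\begin{equation}\label{eq:q}
q(y)=\sum_{j=1}^m a_jy_j+2\,y^\top\mat{N}y \pmod 4,
\end{equation}
where $a_j\in\{0,1,2,3\}$ and $\mat{N}$ is a strictly upper triangular binary matrix. Its \emph{graph} has an edge $jk$ for each entry $\mat{N}_{jk}=1$ and has $a_j$ loops at vertex $j$. Put $Z(q)=\sum_{y\in\{0,1\}^m}i^{q(y)}$, which is $1$ when $m=0$. The next lemma is the translation of \cite{RCG18}, which is also the starting point of \cite{GR19}.\footnote{Guan and Regan also list a rule for $\gate{CNOT}$ that introduces no variable. Under that rule the labels in the proof below can grow long, so a gate no longer takes constant time to process. We do not use it, and we do not claim the time bounds with $\gate{CNOT}$ gates left out of the count $h$. Theorem~\ref{thm:product} applies to every classical form, however it was produced.}

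\begin{lemma}\label{lem:paths}
Given $C,x,z$, in time $O(s+n+h^2)$ we can either find that $\amp{z}{C}{x}=0$, or produce $c\in\Z_4$ and a classical quadratic form $q$ in $m\le h$ variables with
\begin{equation}\label{eq:amp}
\amp{z}{C}{x}=2^{-h/2}\,i^c\,Z(q).
\end{equation}
\end{lemma}

\begin{proof}
Scan the gates in order. After $k$ Hadamard gates we hold the state as
\[
2^{-k/2}\sum_{y\in\{0,1\}^k} i^{Q(y)}\,|u_1,\dots,u_n\rangle ,
\]
where each line's label is $0$, $1$, $y_j$, or $1-y_j$, and no variable labels two lines. At the start $Q=0$ and the labels are the bits of $x$. On lines labeled $u$ and $v$, the gate $\gate{S}$ adds $u$ to $Q$, the gate $\gate{CZ}$ adds $2uv$, and $\gate{X}$ replaces $u$ by $1-u$. The gate $\gate{H}$ adds $2uy_{k+1}$ and replaces $u$ by the new variable $y_{k+1}$. Each gate changes $O(1)$ entries in the table of $O(h^2)$ coefficients of $Q$, and all cross terms have even coefficients.

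Finally, equate the labels with the bits of $z$. If a constant label disagrees, the amplitude is $0$. Every nonconstant label fixes one variable. Substituting these values turns $Q$ into $c+q$, with $q$ as in (\ref{eq:q}) on the remaining variables.
\end{proof}

\noindent
As in \cite{GR19}, the \emph{graph underlying} $C$ is the graph of the form $q$ obtained for $x=z=0^n$. A bipartite graph has no loops.

\section{Row Reduction of Classical Quadratic Forms}\label{sec:forms}

From here on, vectors and matrices are over $\F_2$. To the form (\ref{eq:q}) attach the symmetric matrix $\mat{B}=\mat{N}+\mat{N}^\top+\diag(a_1,\dots,a_m) \bmod 2$, and write $\ip{y}{y'}=y^\top\mat{B}y'\in\F_2$. Then
\begin{equation}\label{eq:polar}
q(y+y')=q(y)+q(y')+2\ip{y}{y'} \pmod 4 .
\end{equation}
This holds because the exclusive-or of bits $u,v$ is the integer $u+v-2uv$, while $y^\top\mat{N}y$ matters only modulo $2$. Taking $y'=y$ shows that $q(y)\equiv\ip{y}{y}\pmod 2$.

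The \emph{leading column} of a nonzero row is the position of its first $1$. Call a matrix \emph{reduced} if its nonzero rows have distinct leading columns, in any order. The following standard fact has nothing to do with symmetry or quadratic forms. Its proof is in the Appendix.

\begin{lemma}[see \cite{IMH82}]\label{lem:reduce}
Given a $k\times m$ matrix $\mat{M}$ with $k\le m$, in time $O(mk^{\omega-1})$ we can find a unit lower triangular matrix $\mat{L}$ such that $\mat{L}\mat{M}$ is reduced.
\end{lemma}

\noindent
Apply this to $\mat{B}$. Let $t_1^\top,\dots,t_m^\top$ be the rows of $\mat{L}$, and let $\ell(j)$ be the leading column of $t_j^\top\mat{B}$, with $\ell(j)=\infty$ for a zero row.

\begin{definition}
An index $j$ is \emph{early} if $j<\ell(j)<\infty$, \emph{fixed} if $\ell(j)=j$, \emph{late} if $\ell(j)<j$, and \emph{null} if $\ell(j)=\infty$. We write $J$ for the set of indices that are not late.
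\end{definition}

\begin{lemma}\label{lem:pair}
\begin{itemize}
\item[(a)]
The map $\ell$ is an involution on the non-null indices. Hence it matches the early indices bijectively with the late ones.
\item[(b)]
For distinct $j,k\in J$ we have $\ip{t_j}{t_k}=0$. For $j\in J$, the value $q(t_j)$ is odd exactly when $j$ is fixed.
\end{itemize}
\end{lemma}

\begin{proof}
The first $1$ of $t_j^\top\mat{B}$ is in position $\ell(j)$, and the last $1$ of $t_k$ is in position $k$. Therefore
\begin{equation}\label{eq:key}
\ip{t_j}{t_k}=0\ \text{ if } k<\ell(j),\qquad\qquad \ip{t_j}{t_k}=1\ \text{ if } k=\ell(j).
\end{equation}

(a) If $k=\ell(j)$, then $\ip{t_k}{t_j}=\ip{t_j}{t_k}=1$, so (\ref{eq:key}) forces $\ell(k)\le j$. Thus $\ell$ maps non-null indices to non-null indices. It is injective on them because $\mat{L}\mat{B}$ is reduced. So $\ell\circ\ell$ is a permutation that increases no index, and such a permutation is the identity.

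(b) Say $k<j$. Then $k<j\le\ell(j)$, and (\ref{eq:key}) gives $\ip{t_j}{t_k}=0$. The parity of $q(t_j)$ is $\ip{t_j}{t_j}$, which is given by (\ref{eq:key}) with $k=j$.
\end{proof}

\section{Main Results}\label{sec:main}

We keep the notation of the previous section.

\begin{theorem}\label{thm:product}
Let $q$ be a classical quadratic form in $m$ variables, and let $r=\rank\mat{B}$. Exactly one vector $w$ supported on the late indices satisfies
\begin{equation}\label{eq:w}
\ip{t_j}{w}=q(t_j)/2\qquad\text{for all early } j,
\end{equation}
and for this vector
\begin{equation}\label{eq:product}
Z(q)=i^{q(w)}\prod_{j\in J}\Bigl(1+i^{\,q(t_j)+2\ip{t_j}{w}}\Bigr).
\end{equation}
Consequently $|Z(q)|^2$ is $0$ or $2^{2m-r}$, and $Z(q)$ is computable exactly in time $O(m^\omega)$.
\end{theorem}

\begin{proof}
For early $j$ we have $q(t_j)\in\{0,2\}$ by Lemma~\ref{lem:pair}(b), so (\ref{eq:w}) makes sense. The equation for $j$ expresses $w_{\ell(j)}$ in terms of coordinates of higher index. By Lemma~\ref{lem:pair}(a) there is exactly one such equation for each late coordinate. So the solution exists, is unique, and is found by back-substitution.

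Replacing the late rows of $\mat{L}$ by the corresponding unit vectors leaves a unit lower triangular matrix. Hence every $y$ is uniquely $v+\sum_{j\in J}\alpha_jt_j$, with $v$ supported on the late indices and $\alpha_j\in\{0,1\}$. By (\ref{eq:polar}) and Lemma~\ref{lem:pair}(b),
\[
q(y)=q(v)+\sum_{j\in J}\alpha_j\bigl(q(t_j)+2\ip{t_j}{v}\bigr).
\]
Summing over each $\alpha_j$ separately gives
\[
Z(q)=\sum_v\; i^{q(v)}\prod_{j\in J}\Bigl(1+i^{\,q(t_j)+2\ip{t_j}{v}}\Bigr).
\]
If $v\ne w$, then $v$ violates (\ref{eq:w}) for some early $j$, and that factor is $1+i^2=0$. This proves (\ref{eq:product}).

In (\ref{eq:product}), an early index contributes $2$, a fixed index contributes $1\pm i$, and a null index contributes $0$ or $2$. A reduced matrix has independent nonzero rows, so $m-r$ indices are null. If $g$ indices are early and $f$ are fixed, then $r=2g+f$ by Lemma~\ref{lem:pair}(a). A nonzero product therefore has squared modulus $4^g\,2^f\,4^{m-r}=2^{2m-r}$.

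Lemma~\ref{lem:reduce} and two matrix products give $\mat{L}$, $\mat{L}\mat{B}$, and $\mat{L}\mat{N}$ in time $O(m^\omega)$. Row $j$ of $\mat{L}\mat{N}$ is $t_j^\top\mat{N}$, so (\ref{eq:q}) yields each $q(t_j)$ in time $O(m)$. Finding $w$, $q(w)$, and all the $\ip{t_j}{w}$ takes time $O(m^2)$. Each nonzero factor in (\ref{eq:product}) is a power of $\sqrt2$ times a power of $e^{i\pi/4}$, and we multiply the factors by adding exponents.
\end{proof}

For an example with one index of each kind, take
\[
q=2y_1+y_2+y_3+3y_4+2(y_1y_3+y_2y_3+y_2y_4),\qquad
\mat{B}=\begin{bmatrix}0&0&1&0\\0&1&1&1\\1&1&1&0\\0&1&0&1\end{bmatrix}.
\]
Adding the first two rows to the last makes it zero, so $\ell=(3,2,1,\infty)$. Here $t_1,t_2,t_3$ are unit vectors, and $t_4=(1,1,0,1)^\top$ has $q(t_4)=0$. Since $q(t_1)=2$, we get $w=(0,0,1,0)^\top$ and $Z(q)=i\cdot2\cdot(1-i)\cdot2=4+4i$. Changing $3y_4$ to $y_4$ leaves $\mat{B}$ alone but makes $q(t_4)=2$, and then $Z(q)=0$.

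\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Apply Lemma~\ref{lem:paths} and then Theorem~\ref{thm:product}, noting that $m\le h$.

(b) First suppose that the graph of $q$ is bipartite. Then $q(y,y')=2y^\top\mat{A}y'$, where $\mat{A}$ is the biadjacency matrix. The sum over $y$ vanishes unless $\mat{A}y'=0$, so
\begin{equation}\label{eq:bip}
Z(q)=\sum_{y,y'}(-1)^{y^\top\mat{A}y'}=2^{m-\rank\mat{A}}>0 .
\end{equation}

\emph{Probability reduces to rank.} Apply Lemma~\ref{lem:paths}, which takes time $O(n^2)$. Unless it has already found the answer, it returns a form $q$, and either promise ensures $Z(q)\ne0$. By (\ref{eq:amp}) and Theorem~\ref{thm:product},
\[
p=2^{\,2m-h-\rank\mat{B}} .
\]
So one rank computation, on a matrix of order $m\le h=O(n)$, gives $p$.

\emph{Rank reduces to probability.} We use the circuit of \cite{GR19}. Given an $n\times n$ matrix $\mat{A}$, take $2n$ qubits. Apply $\gate{H}$ to all of them, then $\gate{CZ}$ to qubits $j$ and $n+k$ whenever $\mat{A}_{jk}=1$, and then $\gate{H}$ to all of them again. This circuit has $h=4n$ and is written down in time $O(n^2)$. On all-zero input and output its form is $2y^\top\mat{A}y'$, with $m=2n$ and $c=0$. By (\ref{eq:amp}) and (\ref{eq:bip}), $p=4^{-\rank\mat{A}}$. Both promises hold, and $p$ determines the rank.
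\end{proof}

\section{Conclusions}\label{sec:conclusions}

The phase of a stabilizer amplitude costs little beyond the row reduction that gives the rank. Once $\mat{L}$ and $\mat{L}\mat{B}$ are known, one more matrix product over $\F_2$ and $O(m^2)$ further steps suffice. A normal form would also require the inner products involving the late vectors to be cleaned up. Formula (\ref{eq:product}) avoids that work because it evaluates $q$ at just one vector supported on the late indices.

The solution-counting bounds of \cite{GR19} follow as well. Let $N_c$ be the number of binary solutions of $q(y)=c$. Then $Z(q)=(N_0-N_2)+i(N_1-N_3)$. Since $q\bmod 2$ is linear, $N_1+N_3$ is $0$ if all the $a_j$ are even and $2^{m-1}$ otherwise. The four counts sum to $2^m$, so all are determined in time $O(m^\omega)$. Doubling a quadratic form over $\F_2$ brings it under the same result.

Finally, (\ref{eq:product}) shows what the promise in part (b) is for. The sum $Z(q)$ vanishes exactly when $q(t_j)=2$ for some null index $j$, and those $t_j$ form a basis of the kernel of $\mat{B}$. We leave open whether this test reduces deterministically, in time $O(m^2)$, to computing ranks alone.

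\appendix
\section{Appendix: Fast Row Reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
For $k=1$ take $\mat{L}=[1]$. Otherwise split $\mat{M}$ into its top $\lceil k/2\rceil$ rows $\mat{M}_1$ and the remaining rows $\mat{M}_2$. Recursively find $\mat{L}_1$ such that $\mat{R}=\mat{L}_1\mat{M}_1$ is reduced.

The nonzero rows of $\mat{R}$, sorted by leading column and restricted to the leading columns, form a unit upper triangular matrix $\mat{U}$. Let $\mat{W}$ consist of the same columns of $\mat{M}_2$. Then $\mat{W}\mat{U}^{-1}$ tells which of these rows to add to each row of $\mat{M}_2$ in order to clear those columns. Undoing the sort and inserting zero columns for the zero rows of $\mat{R}$, we get a matrix $\mat{X}$ such that $\mat{M}_2'=\mat{M}_2+\mat{X}\mat{R}$ vanishes on all leading columns of $\mat{R}$. (If $\mat{R}=0$, take $\mat{X}=0$.) Recursively find $\mat{L}_2$ such that $\mat{L}_2\mat{M}_2'$ is reduced, and put
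\[
\mat{L}=\begin{bmatrix}\mat{L}_1&0\\ \mat{L}_2\mat{X}\mat{L}_1&\mat{L}_2\end{bmatrix},
\qquad\text{so that}\qquad
\mat{L}\mat{M}=\begin{bmatrix}\mat{R}\\ \mat{L}_2\mat{M}_2'\end{bmatrix}.
\]
The lower block still vanishes on the leading columns of the upper block, so $\mat{L}\mat{M}$ is reduced.

Inverting $\mat{U}$ takes time $O(k^\omega)$, by recursion on the identity
\[
\begin{bmatrix}\mat{U}_1&\mat{V}\\0&\mat{U}_2\end{bmatrix}^{-1}
=\begin{bmatrix}\mat{U}_1^{-1}&\mat{U}_1^{-1}\mat{V}\mat{U}_2^{-1}\\0&\mat{U}_2^{-1}\end{bmatrix}
\]
over $\F_2$. Every other product above splits into $O(m/k)$ products of order at most $k$. Thus the work outside the two recursive calls is $O(mk^{\omega-1})$, and the total work at depth $d$ of the recursion is $O(mk^{\omega-1}2^{-d(\omega-2)})$. Since $\omega>2$, the sum over $d$ is $O(mk^{\omega-1})$.
\end{proof}

\end{document}
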